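# Sharp rates of asymptotic optimality for semi-supervised copula model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu and Zhang (2024) average $M$ copula regression estimators fitted from $n$ labeled and $N$ unlabeled observations. They bound the ratio of the resulting risk to the oracle risk $\xi$ by $1+O_p(\xi^{-1}[\sqrt{M/n}\vee\sqrt{M^3/(n+N)}])$. We propose weights that are fitted to imputed responses on a reserved half of the unlabeled sample and then screened by cross-validation. For a bounded response and $N\ge n$, we prove an oracle inequality that needs no condition on the copulas. If, in addition, the regression function is $\beta$-Hölder on $[0,1]^p$ and the fits are stable across folds, the ratio is $1+O_p(\varrho)$ whenever $\varrho\le1$, where
$$\varrho=\frac{\psi_M(n)\wedge n^{-2\beta/(2\beta+p)}}{\xi}+\psi_M\{(n+N)\xi\},\qquad \psi_M(t)=\sqrt{\frac{\log(1+M^2/t)}{t}}.$$
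For $p\ge2$, we construct copula candidates for which no weighting rule has a better worst-case rate. For $\beta>p/2$ and large $M$ and $N$, this rate is polynomially faster than that of any supervised rule.

**Keywords:** asymptotic optimality, convex aggregation, copula-based regression, minimax rate, semi-supervised learning

## 1 Introduction

In many prediction problems, covariates are cheap to record and responses are expensive. When several regression estimators are to be combined, one would like the unlabeled covariates to bear part of the cost of choosing the weights. We ask how large that part can be.

Unlabeled data are known to improve the estimation of misspecified linear models (Chakrabortty and Cai, 2018; Azriel et al., 2022). A common device is to impute the missing responses with a pilot estimator. Xia and Wainwright (2024) give risk bounds for training on such responses. Wegel et al. (2025) show that, for Bregman losses, the complexity of the fitted class can then be charged to the unlabeled sample alone.

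Model averaging is usually justified by asymptotic optimality, which means that the ratio of its risk to the oracle risk $\xi$ tends to one (Hansen, 2007). Xu et al. (2026) prove this property for linear models fitted with machine-generated labels. Gao et al. (2024) treat the copula regression estimators of Noh et al. (2013), with weights chosen by an error-ambiguity criterion. Their Theorem 3 bounds the ratio by
$$1+O_p\Big(\sqrt{\frac{M}{n\xi^2}}\vee\sqrt{\frac{M^3}{(n+N)\xi^2}}\Big).\tag{1}$$
For bounded $\xi$, this is informative only when $M=o(n)$, however large $N$ is.

Aggregation theory provides a stronger benchmark. For $M$ fixed bounded functions, the optimal supervised excess risk is of order $\psi_M(n)$, where
$$\psi_M(t)=\sqrt{t^{-1}\log(1+M^2/t)}\asymp\begin{cases}M/t,&M^2\le t,\\ \sqrt{\log(eM^2/t)/t},&M^2>t,\end{cases}$$
provided $\psi_M(n)\le1$ (Juditsky and Nemirovski, 2000; Tsybakov, 2003). Least squares attains this rate (Lecué, 2013). Since $\psi_M(n)\le\sqrt{M/n}$, bound (1) does not show that unlabeled data improve on what labels alone can achieve.

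In this paper, we combine imputation with a cross-validation (CV) screen and determine the resulting rate in $n$, $N$, $M$ and $\xi$. There are four contributions.

(a) For a bounded response and $N\ge n$, our weights attain the better of a supervised bound and an imputation bound (Theorem 1). With a consistent pilot and $\xi$ bounded away from zero, they are asymptotically optimal whenever $\log M=o(N)$.

(b) For Hölder regression functions, fits that are stable across folds, and $p\ge2$, the resulting rate is minimax, with no logarithmic gap (Corollary 1 and Theorem 2). The lower bound uses fitted copula candidates.

(c) We bound the excess risk of a capped entropy penalty (Lemma 2). For bounded data, this sharpens the small-loss rate $\sqrt{\xi\log M/N}+\log M/N$ (Kivinen and Warmuth, 1997; Srebro et al., 2010) to $\xi\psi_M(N\xi)+\log M/N$.

(d) For uniformly smooth and well-identified copulas, a response with finite variance, and $\log M=o(n)$, the original weights of Gao et al. have ratio $1+O_p(\xi^{-1}\sqrt{\log M/n})$ for every $N$ (Theorem 3).

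Section 2 defines the estimator, Section 3 states its properties, and Section 4 discusses limitations. The proofs follow in the Supplementary material.

## 2 Model setup

### 2.1 Model averaging estimator

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ have law $P$ and regression function $\mu(x)=\mathbb E(Y\mid X=x)$. We observe $n$ i.i.d. pairs $\mathcal L$ and, independently, $N$ i.i.d. covariates $\mathcal U$ with law $P_X$. For functions, $\|\cdot\|$ denotes the $L_2(P_X)$ norm. We take $M\ge2$, keep $p$ and the number of folds $K\ge2$ fixed, and assume that all sample sizes are divisible as needed. Minimizers are selected by a fixed measurable rule.

Divide $\mathcal U$ into $\mathcal U_0,\mathcal U_1,\mathcal U_2$ of sizes $N/2,N/4,N/4$. The candidates are those of Gao et al., computed from $\mathcal D_0=\mathcal L\cup\mathcal U_0$. Thus $\hat F_0,\dots,\hat F_p$ are the empirical distribution functions of $Y,X_1,\dots,X_p$, each with divisor one more than its sample size. For the $m$th copula density $c_m(\cdot;\theta)$, let $\hat\theta_m$ maximize the pseudo-likelihood, and set
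$$\hat\mu_m(x)=\frac{\sum_{i=1}^nY_i\,c_m\{\hat F_0(Y_i),\hat F_1(x_1),\dots,\hat F_p(x_p);\hat\theta_m\}}{\sum_{i=1}^nc_m\{\hat F_0(Y_i),\hat F_1(x_1),\dots,\hat F_p(x_p);\hat\theta_m\}}.\tag{2}$$
Where (2) is undefined, use the sample mean $\bar Y$.

For $w$ in the simplex $\mathcal W\subset\mathbb R^M$, write $\hat\mu_w=\sum_mw_m\hat\mu_m$, and use the same convention for other families of functions. Define
$$R(w)=\|\hat\mu_w-\mu\|^2,\qquad \xi_n=\min_{w\in\mathcal W}R(w),\qquad \mathcal E(w)=R(w)-\xi_n.$$
Gao et al. express their rate through a version of $\xi_n$ at the limiting parameters. We use the oracle risk itself, and assume it is positive whenever we divide by it.

### 2.2 Weight selection criterion

*Cross-validation.* Split both $\mathcal L$ and $\mathcal U_0$ into $K$ equal folds, and let $\tilde\mu_{m,k}$ be (2) computed without fold $k$. Let $\hat w^{\rm CV}$ minimize
$$\mathrm{CV}(w)=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal L_k}\{\tilde\mu_{w,k}(X_i)-Y_i\}^2.$$
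We measure instability across folds by $d_n=\max_mP\Delta_m$, where
$$\Delta_m=\frac1K\sum_k(\tilde\mu_{m,k}-\hat\mu_m)^2+4\Big|\frac1K\sum_k\tilde\mu_{m,k}-\hat\mu_m\Big|.$$
Let $\hat d_n$ be the same maximum with $P$ replaced by the average over $\mathcal U_1$.

*Imputation.* Let $\hat g$ be any pilot estimator with values in $[-1,1]$ computed from $\mathcal D_0$, and put $e_n=\|\hat g-\mu\|^2$. Define the capped entropy
$$\Omega_s(w)=\sum_{m=1}^M\varphi_s(w_m),\qquad \varphi_s(t)=\int_0^t\log(sx\wedge1)\,dx.$$
For each $s\in\{16,32,64,\dots\}$ with $s\le M$, minimize over $\mathcal W$ the convex criterion
$$\sum_{X_i\in\mathcal U_1}\{\hat\mu_w(X_i)-\hat g(X_i)\}^2+32s\,\Omega_s(w).\tag{3}$$
Let $\mathcal V$ contain these minimizers and a minimizer of (3) without the penalty, so that $|\mathcal V|\le\log_2M$. Let $\hat w^{\rm I}$ minimize $\sum_{X_i\in\mathcal U_2}\{\hat\mu_w(X_i)-\hat g(X_i)\}^2$ over the convex hull of $\mathcal V$.

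*Screening.* Following the comparison principle of Lepski (1990), we retain the imputation weights unless CV contradicts them. With $\tau=c_0\{\psi_M(n)+\hat d_n\}$, set
$$\hat w=\begin{cases}\hat w^{\rm I},&\mathrm{CV}(\hat w^{\rm I})\le\mathrm{CV}(\hat w^{\rm CV})+\tau,\\ \hat w^{\rm CV},&\text{otherwise.}\end{cases}$$
Here $c_0$ is a sufficiently large constant depending only on $K$. The procedure needs no knowledge of $\xi_n$ or $e_n$.

## 3 Asymptotic properties

Limits are taken as $n\to\infty$, and $M$ and $N$ may vary with $n$. Put $\delta_n=\sqrt{\log M/n}$.

### 3.1 Stability of the candidate estimators

**Condition 1.** $|Y|\le1$ almost surely.

**Remark 1.** Any known bound on $Y$ can be reduced to one by rescaling. Since (2) is a weighted mean of responses, all fits are then bounded by one.

**Condition 2.** The margins $F_0,\dots,F_p$ are continuous, and there is a constant $A$ such that the following hold for every $m$.

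1. The parameter set $\Theta_m$ is compact and convex, with dimension and diameter at most $A$.
2. The function $\log c_m$ and its derivatives up to order three are continuous and bounded by $A$ on $[0,1]^{p+1}\times\Theta_m$.
3. The set $\Theta_m$ contains a ball of radius $1/A$ about a point $\theta_m^*$. With $U=(F_0(Y),F_1(X_1),\dots,F_p(X_p))$,
$$\mathbb E\log c_m(U;\theta_m^*)-\mathbb E\log c_m(U;\theta)\ge\|\theta-\theta_m^*\|^2/A\quad(\theta\in\Theta_m).$$

**Remark 2.** Condition 2 is uniform in $m$ and excludes unbounded densities such as the Gaussian and Clayton copulas. It serves only to control the stability of the fits. Theorem 1 does not assume it.

Let $\nu_n=\max_{m,k}\|\tilde\mu_{m,k}-\hat\mu_m\|$, and let $B_n$ be the largest supremum norm among the full and fold fits.

**Proposition 1.** *Suppose that Condition 2 holds and $\log M=o(n)$. For any $N\ge0$, and whether the margins use $\mathcal U_0$ or $\mathcal U$:*

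*(i) if $\mathbb EY^2<\infty$, then $B_n=O_p(1)$ and $\nu_n=O_p(\delta_n)$;*

*(ii) under Condition 1, $d_n=O_p(\delta_n^2)=O_p\{\psi_M(n)\}$;*

*(iii) under Condition 1, replacing $\mathcal U_0$ by $\mathcal U$ changes the fits by $O_p\{(n+N)^{-1/2}\}$, uniformly in $m$ and $x$.*

The faster rate in (ii) is a jackknife effect: the first-order errors cancel when the folds are averaged.

### 3.2 Asymptotic optimality

**Theorem 1.** *Suppose that Condition 1 holds and $N\ge n$. For any candidate copulas and any pilot $\hat g$ as in Section 2.2,*
$$\mathbb E\{\mathcal E(\hat w)\mid\mathcal D_0\}\le C\min\Big\{\psi_M(n)+d_n,\ \ e_n+\xi_n\psi_M(N\xi_n)+\frac{\log M}{N}\Big\}+\eta_n,\tag{4}$$
*where $\eta_n\ge0$, $\mathbb E\eta_n\le C/n$, and $C$ depends only on $K$. Consequently,*
$$\frac{R(\hat w)}{\inf_{w\in\mathcal W}R(w)}=1+O_p\Big(\frac{[\{\psi_M(n)+d_n\}\wedge e_n]+n^{-1}}{\xi_n}+\psi_M(N\xi_n)+\frac{\log M}{N\xi_n}\Big).\tag{5}$$

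By the first bound in (4), a poor pilot does not spoil the supervised rate. The second bound involves neither the stability of the copulas nor a relation between $M$ and $n$.

Let $\mathcal P_\beta$ consist of the laws on $[0,1]^p\times[-1,1]$ that have continuous margins and a regression function in the unit $\beta$-Hölder ball. For $0<\xi\le1$, define
$$\varrho=\frac{\psi_M(n)\wedge n^{-2\beta/(2\beta+p)}}{\xi}+\psi_M\{(n+N)\xi\}.\tag{6}$$

**Corollary 1.** *Suppose that Condition 1 holds and $N\ge n$.*

*(i) If $e_n=o_p(1)$, $\xi_n^{-1}=O_p(1)$ and $\log M=o(N)$, then $R(\hat w)/\xi_n\to1$ in probability.*

*(ii) Let $P\in\mathcal P_\beta$. Let $\hat g$ be the least squares fit by piecewise polynomials of degree less than $\beta$ on cubes of side $\lceil n^{1/(2\beta+p)}\rceil^{-1}$, clipped to $[-1,1]$. If $d_n=O_p\{\psi_M(n)\}$, $\xi/\xi_n=O_p(1)$ and $\varrho\le1$, then $R(\hat w)/\xi_n=1+O_p(\varrho)$.*

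**Remark 3.** A partitioning estimator gives $e_n=o_p(1)$ for every fixed $P$ satisfying Condition 1 (Györfi et al., 2002, Theorem 4.2). Part (i) therefore needs no smoothness. In (ii), the assumption on $d_n$ can be dropped when $\psi_M(n)\ge n^{-2\beta/(2\beta+p)}$.

**Remark 4.** Gao et al. estimate the margins from all of $\mathcal U$. For those candidates and every $N\ge0$, inequality (S3) below gives $\mathcal E(\hat w^{\rm CV})=O_p\{\psi_M(n)+d_n\}$ under Condition 1.

One may also apply $\hat w$ to those candidates. Under the assumptions of Proposition 1(iii), each $R(w)^{1/2}$ then moves by $O_p(N^{-1/2})$. When the rate in (5) tends to zero, this adds $O_p\{(N\xi_n)^{-1/2}\}$ to it. The added term is absorbed by $\psi_M(N\xi_n)$ if $M^2\ge N\xi_n$.

### 3.3 Minimax lower bound

**Theorem 2.** *Let $p\ge2$ and $\beta>0$. There are positive constants $c,C,n_0$, depending only on $p$ and $\beta$, with the following property. For all $n\ge n_0$, $N\ge0$, $M\ge2$ and $1/n\le\xi\le1$, there are $M$ smooth parameter-free copula densities with values in $[1/2,3/2]$ such that every weight rule $\check w=\check w(\mathcal L,\mathcal U)\in\mathcal W$ satisfies*
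$$\sup_{P\in\mathcal P_\beta}\Pr\Big\{c\xi\le\xi_n\le C\xi,\ \ \frac{R(\check w)}{\xi_n}\ge1+c(\varrho\wedge1)\Big\}\ge\frac1{12}.$$
*This holds whether the margins use $\mathcal U_0$ or $\mathcal U$. These candidates satisfy $d_n=O_p\{\psi_M(n)\}$ uniformly over $\mathcal P_\beta$.*

The candidates in Theorem 2 are thus covered by Corollary 1(ii), and (6) is the minimax rate when $N\ge n$. In this worst-case sense, asymptotic optimality at oracle risk $\xi\ge1/n$ is attainable if and only if
$$\frac{\xi}{\psi_M(n)\wedge n^{-2\beta/(2\beta+p)}}\to\infty\qquad\text{and}\qquad\frac{(n+N)\xi}{\log M}\to\infty.$$
These two requirements take the place of the sufficient Condition 7 of Gao et al.

**Remark 5.** Take $M=n$, $\xi\asymp1$ and $\beta>p/2$. Bound (1) does not tend to zero for any $N$. By Theorem 2 with $N=0$, no supervised rule has a worst-case rate better than $\sqrt{\log n/n}$. With $N\ge n^2$, our weights attain $n^{-2\beta/(2\beta+p)}$, which is polynomially smaller.

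### 3.4 The error-ambiguity criterion

The weights $\hat w^{\rm EA}$ of Gao et al. minimize
$$\mathcal C(w)=\sum_mw_m\hat P_{\mathcal L}(\tilde\mu_m-Y)^2-\sum_mw_m\hat P_{\mathcal L\cup\mathcal U}(\tilde\mu_m-\tilde\mu_w)^2.$$
Here $\hat P$ denotes a sample average, the candidates use all of $\mathcal U$, and each observation is evaluated by the fit that omits its fold.

**Theorem 3.** *If $\mathbb EY^2<\infty$ and $B_n=O_p(1)$, then for every $N\ge0$,*
$$\frac{R(\hat w^{\rm EA})}{\xi_n}=1+O_p\Big(\frac{\delta_n+\nu_n}{\xi_n}\Big).$$
*For $N\ge n$, the same bound holds for $\hat w$ with the candidates of Section 2. Under Condition 2 and $\log M=o(n)$, the rate is $\xi_n^{-1}\sqrt{\log M/n}$.*

Theorem 3 needs no bound on the response. Under Condition 2, it replaces $M$ by $\log M$ in the first term of (1) and removes the second term.

**Remark 6.** A better analysis of $\mathcal C$ cannot yield (4). Section S.6 gives three prespecified bounded candidates for which, when $N\ge n$, $\mathcal E(\hat w^{\rm EA})\ge n^{-1/2}/2$ with probability bounded away from zero. For the same candidates, $\mathcal E(\hat w)=O_p(1/n)$.

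## 4 Concluding remarks

When the regression function is easier to estimate than the best average of the candidates, unlabeled data can bear the cost of a large candidate set. For a bounded response, a Hölder regression function, stable fits, $p\ge2$ and $N\ge n$, rate (6) gives the size of this gain up to constants.

The lower bound is a worst case over candidate sets, so a particular set may admit a faster rate. We have not bounded $d_n$ for unbounded copula densities, although the imputation bound in (4) applies to them. We have also not optimized $c_0$ or studied numerical performance.

## Supplementary material

The constants $c$ and $C$ may change from line to line. Put $\Psi(t)=t\psi_M(t)$ and $\Psi(0)=0$, so that $\xi\psi_M(N\xi)$ means $\Psi(N\xi)/N$. We use four facts.

- **(F1)** $\psi_M$ decreases and $\Psi$ increases. Hence $\Psi$ is subadditive, and multiplying $t$ by a constant changes $\psi_M(t)$ by at most a constant factor.
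- **(F2)** $\Psi(t)\le M$. Also, $\Psi(t)\ge1$ for $t\ge1$, and $\Psi(t)\ge cM$ for $t\ge M^2/256$.
- **(F3)** $\Psi(t)\le t+C\log M$, because $\Psi(t)^2\le t\log(1+M^2)+1$.
- **(F4)** If $\psi_M(t)\le1$, then $\log M\le C\Psi(t)$.

For $M^2\le t$, (F4) follows from (F2). Otherwise put $\ell=\log(1+M^2/t)$. Then $\log2\le\ell\le t$, so $2\log M\le\ell+\log t\le C\sqrt{t\ell}$.

### S.1 Two lemmas

The first lemma is a version of the bound of Lecué (2013) that is uniform in the comparator. Its proof uses Maurey's sampling argument.

**Lemma 1.** *Let $|Y|\le1$, and let $f_1,\dots,f_M$ be fixed functions bounded by one. Put $\ell_w=(f_w-Y)^2$, let $P_h$ be the empirical measure of $h$ i.i.d. pairs, and define*
$$Z=\sup_{w,v\in\mathcal W}\big\{|(P-P_h)(\ell_w-\ell_v)|-\tfrac12\|f_w-f_v\|^2\big\}.$$
*Then $\Pr[Z>C\{\psi_M(h)+t/h\}]\le e^{-t}$ for all $t>0$. In particular, least squares over $\mathcal W$ has expected excess risk at most $CM/h$.*

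*Proof.* Since $Z\le8$, we may assume $\psi:=\psi_M(h)\le1$. Let $\mathcal H=\operatorname{conv}\{\pm2f_m\}$ and $A_m(u)=2(P-P_h)\{u(f_m-Y)\}$. For $u=f_w-f_v\in\mathcal H$,
$$(P-P_h)(\ell_w-\ell_v)=\sum_m\tfrac12(w_m+v_m)A_m(u).$$
Hence $Z\le\max_m\sup_{u\in\mathcal H}\{A_m(u)-\frac12\|u\|^2\}$. For fixed $m$ and $u\in\mathcal H$, Bernstein's inequality gives, with probability at least $1-e^{-x}$,
$$A_m(u)\le C\big(\|u\|\sqrt{x/h}+x/h\big).\tag{S1}$$

Suppose $M^2>h$, and set $s=\lceil1/\psi\rceil$. There are at most $\{e(1+2M/s)\}^s\le e^{Ch\psi}$ averages $u'$ of $s$ elements of $\{\pm2f_m\}$. By (S1), (F4) and a union bound, with probability at least $1-e^{-t}$,
$$A_m(u')-\tfrac12\|u'\|^2\le C(\psi+t/h)\quad\text{for all }m\text{ and }u'.$$
Each $u\in\mathcal H$ is the mean of a random $u'$ with $\mathbb E\|u'\|^2\le\|u\|^2+4/s$. Averaging over $u'$ gives the claim, since $1/s\le\psi$.

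Suppose $M^2\le h$. Put $x=t+\log(M5^M)$, $r^2=C'x/h$ and $\mathcal H_r=\{u\in\mathcal H:\|u\|\le r\}$. This set is compact, convex, symmetric and of dimension at most $M$. By volume comparison, $\mathcal H_r\subset\mathcal N+\frac12\mathcal H_r$ for some $\mathcal N\subset\mathcal H_r$ with $|\mathcal N|\le5^M$. For $C'$ large, (S1) gives, with probability at least $1-e^{-t}$,
$$\sup_{\mathcal H_r}A_m\le2\max_{\mathcal N}A_m\le r^2/2\quad\text{for all }m.$$
If $\|u\|>r$, rescaling gives $A_m(u)\le r\|u\|/2\le\|u\|^2/2$. Thus $Z\le r^2/2$, and (F2) gives the claim.

Finally, by convexity, the excess risk of $w$ is at least $\|f_w-f_{w^*}\|^2$, where $w^*$ is a risk minimizer. The excess risk of least squares is therefore at most $2Z$. ∎

The next proof uses leave-one-out errors and leverages, in the spirit of Forster and Warmuth (2002) and Mourtada et al. (2022). We control the large weights by a projection and the small weights by the entropy.

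**Lemma 2.** *Let $\phi_1,\dots,\phi_M$ be fixed functions bounded by one, let $X_1,\dots,X_h$ be i.i.d., and let $10\le s\le M$. If $\hat w_s$ minimizes $\sum_{i\le h}\phi_w(X_i)^2+8s\Omega_s(w)$ over $\mathcal W$, then*
$$\mathbb E\|\phi_{\hat w_s}\|^2\le\Big(1+\frac{10}s\Big)\Big\{\min_{w\in\mathcal W}\|\phi_w\|^2+\frac{19s\log(eM/s)}{h}\Big\}.$$

*Proof.* Take $h+1$ observations. Let $\Phi$ be the penalized criterion based on all of them, and let $\bar w$ minimize it. Let $w^{(i)}$ be the estimator with observation $i$ removed. Put
$$r_i=\phi_{\bar w}(X_i),\qquad\rho_i=\phi_{w^{(i)}}(X_i),\qquad V=\sum_i\rho_i^2.$$
Then $\mathbb EV=(h+1)\mathbb E\|\phi_{\hat w_s}\|^2$.

Since $\varphi_s'(0+)=-\infty$, every $\bar w_m$ is positive. The derivative of $\Phi$ at $\bar w$ therefore vanishes along the simplex. Fix $i$, put $u=w^{(i)}-\bar w$, and define
$$\beta_m=\varphi_s(w^{(i)}_m)-\varphi_s(\bar w_m)-\varphi_s'(\bar w_m)u_m\ge0.$$
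Let $\mathbf A$ be the matrix with columns $a_m=(\rho_j\phi_m(X_j))_{j\le h+1}$, so that $\|a_m\|^2\le V$. The optimality of $w^{(i)}$ and the bound $|\rho_j|\le1$ give
$$\rho_i^2-r_i^2\ge\Phi(w^{(i)})-\Phi(\bar w)=\sum_j\phi_u(X_j)^2+8s\sum_m\beta_m\ge\|\mathbf Au\|^2+8s\sum_m\beta_m.$$
In particular $|r_i|\le|\rho_i|$, so $\rho_i^2-r_i^2=(\rho_i+r_i)\phi_u(X_i)\le2|(\mathbf Au)_i|$. Subtracting the lower bound from twice this upper bound yields
$$\rho_i^2-r_i^2\le4|(\mathbf Au)_i|-\|\mathbf Au\|^2-8s\sum_m\beta_m.\tag{S2}$$

Let $S=\{m:\bar w_m>1/(es)\}$, so that $|S|\le es$. Let $\Pi$ be the orthogonal projection onto the span of $\{a_m:m\in S\}$, and put $b_m=(I-\Pi)a_m$. None of these depends on $i$. We have
$$(\mathbf Au)_i=(\Pi\mathbf Au)_i+\sum_{m\notin S}u_mb_{mi},\qquad\|b_m\|^2\le V,\qquad|b_{mi}|\le1+\sqrt{\Pi_{ii}V}.$$
The Cauchy–Schwarz inequality gives $4|(\Pi\mathbf Au)_i|-\|\mathbf Au\|^2\le4\Pi_{ii}$.

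For $m\notin S$ and $|z|\le1$, regard $zu_m-\beta_m$ as a concave function of $w_m^{(i)}$. It is maximized at $\bar w_me^z\le1/s$, so
$$zu_m-\beta_m\le\bar w_m(e^z-1-z)\le\bar w_mz^2.$$
If $\Pi_{ii}V\le s^2$, we may take $z=\pm b_{mi}/(2s)$. Then (S2) gives
$$\rho_i^2-r_i^2\le4\Pi_{ii}+\frac2s\sum_m\bar w_mb_{mi}^2.$$
Otherwise, $\rho_i^2-r_i^2\le1\le\Pi_{ii}V/s^2$. Summing over $i$ and using $\operatorname{tr}\Pi\le es$, we obtain
$$V-\sum_ir_i^2\le11s+5V/s.$$

By Jensen's inequality, $-\log(eM/s)\le\Omega_s\le0$ on $\mathcal W$. Hence $\sum_ir_i^2\le\sum_i\phi_w(X_i)^2+8s\log(eM/s)$ for every fixed $w$. Take expectations and use $(1-5/s)^{-1}\le1+10/s$. ∎

### S.2 Proof of Theorem 1 and Corollary 1

*Step 1: the imputation weights.* Condition on $\mathcal D_0$. Let $\xi_g$ and $\mathcal E_g$ be the oracle and excess risks with $\hat g$ in place of $\mu$. Put $h=N/4$ and $t=h\xi_g$.

Apply Lemma 2 to $\phi_m=(\hat\mu_m-\hat g)/2$. Apply Lemma 1, with response $\hat g(X)$, to the unpenalized fit and then to the fit on $\mathcal U_2$. Since $|\mathcal V|\le\log_2M$,
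$$h\,\mathbb E\{\mathcal E_g(\hat w^{\rm I})\mid\mathcal D_0\}\le C\log M+C\Big[M\wedge\min_s\{t/s+s\log(eM/s)\}\Big],$$
where $s$ ranges over the grid in (3).

We claim that the bracket is at most $C\{\Psi(t)+\log M\}$. This follows from (F2) if $M<16$ or $t\ge M^2/256$, and from the choice $s=16$ if $M\ge16$ and $t=0$. In the remaining case, put $\ell=\log(1+M^2/t)>1$ and $s_0=\sqrt{t/\ell}<M/16$. Take the smallest grid value $s\ge s_0$, for which $t/s\le\Psi(t)$. Either $s=16$, or $s<2s_0$ and
$$s\log(eM/s)\le2s_0\log(eM/s_0)\le4s_0\ell=4\Psi(t).$$
This proves the claim.

Let $w^*$ minimize $R$. Since $\|\hat\mu_w-\hat\mu_{w^*}\|^2\le\mathcal E(w)$,
$$\mathcal E(w)\le\mathcal E_g(w)+2\langle\hat g-\mu,\hat\mu_w-\hat\mu_{w^*}\rangle\le\mathcal E_g(w)+2\sqrt{e_n\mathcal E(w)}.$$
Thus $\mathcal E\le2\mathcal E_g+4e_n$. Also $\xi_g\le2\xi_n+2e_n$. Using (F1) and (F3), we conclude that
$$\mathbb E\{\mathcal E(\hat w^{\rm I})\mid\mathcal D_0\}\le C\{e_n+\xi_n\psi_M(N\xi_n)+\log M/N\}.$$

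*Step 2: the CV criterion.* Put $\tilde R(w)=K^{-1}\sum_k\|\tilde\mu_{w,k}-\mu\|^2$. Let $v$ minimize $\tilde R$, and write $\tilde{\mathcal E}=\tilde R-\tilde R(v)$. Expanding the square around $\hat\mu_w$ and using $|\hat\mu_w-\mu|\le2$ gives
$$|\tilde R(w)-R(w)|\le\sum_mw_mP\Delta_m\le d_n.$$
Hence $|\tilde{\mathcal E}-\mathcal E|\le2d_n$.

Let $Z_k$ be the variable in Lemma 1 for the functions $\tilde\mu_{m,k}$ and the independent sample $\mathcal L_k$. Put $\bar Z=K^{-1}\sum_kZ_k$. By convexity, $K^{-1}\sum_k\|\tilde\mu_{w,k}-\tilde\mu_{v,k}\|^2\le\tilde{\mathcal E}(w)$. Therefore, for all $w$,
$$\tfrac12\tilde{\mathcal E}(w)-\bar Z\le\mathrm{CV}(w)-\mathrm{CV}(v)\le\tfrac32\tilde{\mathcal E}(w)+\bar Z.$$
In particular, $0\le\mathrm{CV}(v)-\min\mathrm{CV}\le\bar Z$. With $G=\mathrm{CV}-\min\mathrm{CV}$ and $W=2\bar Z+3d_n$, it follows that
$$\mathcal E(w)\le2G(w)+W,\qquad G(w)\le2\mathcal E(w)+W\qquad(w\in\mathcal W).\tag{S3}$$
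This holds simultaneously for all $w$, so it applies to data-dependent weights.

*Step 3: the screen.* We always have $G(\hat w)\le\tau$. By (S3),
$$\mathcal E(\hat w)\le2\tau+W\le3\tau+(2W-\tau)_+.$$
If $\hat w^{\rm I}$ is rejected, then $\mathcal E(\hat w)\le W$ and $\tau-W<2\mathcal E(\hat w^{\rm I})$. Whether or not it is rejected, therefore,
$$\mathcal E(\hat w)\le2\mathcal E(\hat w^{\rm I})+(2W-\tau)_+.$$
Set $\eta_n=\mathbb E\{(2W-\tau)_+\mid\mathcal D_0\}$. It remains to show that $\mathbb E\eta_n\le C/n$ and $\mathbb E(\tau\mid\mathcal D_0)\le C\{\psi_M(n)+d_n\}$.

Note that $0\le\Delta_m\le12$ and $W\le52$. If $\psi_M(n)>1$, both claims are immediate for $c_0\ge104$. Otherwise, (F4) and $N\ge n$ give $\log M/N\le C\psi_M(n)$.

Given $\mathcal D_0$, Bernstein's inequality and a union bound yield $\mathbb E(\hat d_n\mid\mathcal D_0)\le2d_n+C\psi_M(n)$. Bernstein's inequality also gives $d_n\le2\hat d_n+Ct/n$ with probability at least $1-e^{-t}$. Combining this with Lemma 1 for each fold, we obtain, for $c_0$ large,
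$$\Pr(2W-\tau>Ct/n)\le(K+1)e^{-t}\qquad(t>0).$$
Integration proves (4). The conditional Markov inequality gives (5). ∎

*Proof of Corollary 1.* Part (i) follows from (5), because $\psi_M(t)\to0$ when $t/\log M\to\infty$.

For (ii), we use Theorem 1 of Mourtada et al. (2022). When $|Y|\le1$, it states that the minimum-norm least squares fit over a $D$-dimensional linear space $\mathcal F$, clipped to $[-1,1]$, satisfies
$$\mathbb E\|\hat g-\mu\|^2\le\inf_{f\in\mathcal F}\|f-\mu\|^2+\frac{8D}{n+1}.$$
Taylor approximation then gives $\mathbb Ee_n\le Cn^{-2\beta/(2\beta+p)}$. Substitute this into (5). By (F1), (F2) and (F4), all the terms there are $O_p(\varrho)$. ∎

### S.3 Proof of Theorem 2

We first find $M$ bounded vectors whose convex hull contains a large cube. Inclusions of this kind are known for random polytopes (Litvak et al., 2005). We give a direct proof based on an embedding of Kashin type.

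**Lemma 3.** *There is a universal $c_1>0$ with the following property. If $t\ge1$ and $D$ is a positive integer with $D\le1\vee c_1\{\Psi(t)\wedge t\}$, then there are $s_1,\dots,s_M\in[-1,1]^D$ whose convex hull contains $c_1\sqrt{D/t}\,[-1,1]^D$.*

*Proof.* For $D=1$, use $\pm1$. Otherwise put $L=\lceil D^2/t\rceil\le D$ and $k=\lceil D/L\rceil\le2t/D$.

Let $r_1,\dots,r_{64k}$ be independent random sign vectors in $\mathbb R^k$. Khintchine's inequality gives $\mathbb E|\langle r_a,z\rangle|\ge\|z\|_2/\sqrt2$. By symmetrization and contraction,
$$\mathbb E\sup_{\|z\|_2=1}\Big\{\mathbb E|\langle r_1,z\rangle|-\frac1{64k}\sum_a|\langle r_a,z\rangle|\Big\}\le\frac12.$$
Some realization therefore satisfies $(64k)^{-1}\sum_a|\langle r_a,z\rangle|\ge\|z\|_2/5$ for all $z$.

Consider the $64k2^L$ vectors $(\pm r_a,\dots,\pm r_a)\in\mathbb R^{kL}$, with all choices of the $L$ signs. Their support function at $z=(z_1,\dots,z_L)$ is
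$$\max_a\sum_l|\langle r_a,z_l\rangle|\ge\frac15\sum_l\|z_l\|_2\ge\frac{\|z\|_1}{5\sqrt k}.$$
Their hull thus contains the cube of half-side $1/(5\sqrt k)\ge\sqrt{D/(50t)}$. Keep the first $D$ coordinates.

It remains to check that $64k2^L\le M$, after which vectors can be repeated. If $L=1$, this follows from $k=D\le c_1M$. Otherwise $x=D^2/t>1$, and $64k2^L\le256\sqrt t\,2^x$. The assumption on $D$ gives $M^2\ge t(e^{x/c_1^2}-1)$, which suffices for small $c_1$. ∎

*Step 1: the candidates.* We take positive constants $b,\epsilon,\epsilon'$ small, in that order, and then $n_0$ large. We use Case I if the first term of (6) is the larger, and Case II otherwise:

- Case I: $\pi=1$, $t=n$ and $\bar D=\min\{\Psi(n),n^{p/(2\beta+p)},n\xi\}$.
- Case II: $\pi=\xi$, $t=(n+N)\xi$ and $\bar D=\Psi(t)\wedge t$.

In both cases, $1\le t\le n+N$, $\bar D\le\Psi(t)\wedge t$ and $\pi\bar D/t\ge\xi(\varrho\wedge1)/2$. Let $D=J^p$ be the largest $p$th power of an integer not exceeding $1\vee\epsilon'\bar D$. Then $D\ge2^{-p}\epsilon'\bar D$. Put $a=\epsilon\sqrt{D/t}\le\epsilon$.

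Fix a nonzero smooth function supported in $(0,1)$, bounded by one and with integral zero. The *bump* of a cube is the $p$-fold tensor product of this function, rescaled to that cube. Divide $Q=[\frac58,\frac78]\times[\frac18,\frac38]^{p-1}$ into $D$ equal cubes with bumps $\chi_1,\dots,\chi_D$. The number $\kappa_0=D\int\chi_j^2\,dx$ does not depend on $D$. Let $\chi'$ be the bump of $Q'=[\frac18,\frac38]^p$.

With $s_m$ from Lemma 3, define
$$f_m=\sum_js_{mj}\chi_j,\qquad c_m(u_0,u)=1+\tfrac12(2u_0-1)f_m(u).$$
These are copula densities with values in $[1/2,3/2]$. Since $\sum_i\{2\hat F_0(Y_i)-1\}=0$, formula (2) becomes
$$\hat\mu_m=\bar Y+\hat\lambda\,f_m\circ\hat F,\qquad\hat\lambda=\frac1{2n(n+1)}\sum_{i<l}|Y_i-Y_l|,\tag{S4}$$
where $\hat F(x)=(\hat F_1(x_1),\dots,\hat F_p(x_p))$.

*Step 2: the distributions.* For $\omega\in\{\pm1\}^D$, put $\chi_\omega=\sum_j\omega_j\chi_j$. Let $Y$ given $X=x$ have density $\{1+3\mu(x)y\}/2$ on $[-1,1]$. Let $Q^+$ be the $1/16$-neighborhood of $Q$ in the supremum norm.

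- In Case I, $X$ is uniform and $\mu=b\sqrt\xi\,\chi'+a\chi_\omega$.
- In Case II, $X$ has density $\varpi(1+a\chi_\omega)$ and $\mu=b\sqrt\xi\,\chi'+b\mu_1$. Here $\varpi=\xi$ where exactly one of $x_1,x_2$ exceeds $1/2$, and $\varpi=2-\xi$ elsewhere. The fixed smooth function $\mu_1$ takes values in $[0,1]$, equals one on $Q^+$, and vanishes outside $\{x_1>1/2>x_2\}$.

All covariate margins are uniform, because $p\ge2$ and each bump integrates to zero in each coordinate. In Case I, the Hölder norm of $a\chi_\omega$ is at most $CaJ^\beta\le C\epsilon$. Thus, in both cases, $|\mu|\le1/6$ and $P_\omega\in\mathcal P_\beta$.

Changing one sign of $\omega$ gives a Kullback–Leibler divergence of at most $Cta^2/D=C\epsilon^2$ between the laws of the full data. To see this, bound it by the $\chi^2$ divergence. Only the $n$ responses contribute in Case I, and only the $n+N$ covariates contribute in Case II. For small $\epsilon$, neighboring laws are within $1/2$ in total variation.

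*Step 3: the risk.* The density of $Y$ is at least $1/4$ on $[-1,1]$, so $\mathbb E|Y_1-Y_2|\ge1/6$. By the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, the following event $\mathcal G$ has probability at least $19/20$ under each $P_\omega$:
$$\hat\lambda\ge\frac1{30},\qquad|\bar Y-\mathbb EY|\le\frac C{\sqrt n},\qquad\max_{1\le l\le p}\sup_{x\in[0,1]}|\hat F_l(x)-x|\le\frac C{\sqrt{n+N}}.$$
Work on $\mathcal G$. Put $\zeta=J/\sqrt{n+N}$. Since $J^2\le D$, we have $\zeta\le a/\epsilon$ and $\zeta^2\le\epsilon'\vee n^{-1}$. In particular, $\zeta/\epsilon$ can be made as small as we wish.

The functions $\hat\chi_j=\chi_j\circ\hat F$ are nonzero on disjoint subsets of $Q^+$, each of volume $O(1/D)$. They satisfy $|\hat\chi_j-\chi_j|\le C\zeta$. Moreover, $\int\hat\chi_j\,dx$ is a product of $p$ one-dimensional integrals, each $O(\zeta/J)$, and so it is $O(\zeta^2/D)$.

Writing $v=\hat\lambda\sum_mw_ms_m$, we obtain
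$$R(w)=\|\bar Y-\mu\|^2+\sum_j(\sigma_jv_j^2-2\gamma_jv_j),$$
where
$$\sigma_j=\int\hat\chi_j^2\,dP_X=\frac\pi D\{\kappa_0+O(\zeta+a)\},$$
$$\gamma_j=\int\hat\chi_j(\mu-\bar Y)\,dP_X=\frac{\pi b'}D\{a\omega_j\kappa_0+O(a\zeta+\zeta^2)\}.$$
Here $b'=1$ in Case I. In Case II, $b'=b-\bar Y\in[b/2,2b]$, because $0\le\mathbb EY\le b\xi/4$.

Since $\zeta^2\le a\zeta/\epsilon$, the unconstrained minimizer $v_j^*=\gamma_j/\sigma_j$ satisfies $ca\le\omega_jv_j^*\le Ca$, with $c$ and $C$ independent of $\epsilon$. By Lemma 3, the attainable vectors $v$ include the cube of half-side $c_1a/(30\epsilon)$. For small $\epsilon$, this cube contains $v^*$. Therefore
$$\mathcal E(\check w)=\sum_j\sigma_j(\check v_j-v_j^*)^2\ge\frac{c\pi a^2}D\,H,\qquad H=\#\{j:\omega_j\check v_j\le0\}.\tag{S5}$$

On $Q'$, every fit equals $\bar Y$, the covariate density is at least one, and $\mu=b\sqrt\xi\,\chi'$ has integral zero. Hence $\xi_n\ge c\xi$. The choice $v=0$ gives $\xi_n\le2\|\mu\|^2+2\bar Y^2\le C\xi$. Here we used $\xi\ge1/n$ and, in Case I, $a^2\le\xi$.

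*Step 4: conclusion.* Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives an $\omega$ with $\mathbb E_\omega H\ge D/4$. Since $H\le D$, we have $\Pr_\omega(H\ge D/8)\ge1/7$. The intersection of this event with $\mathcal G$ has probability at least $1/7-1/20>1/12$. On it, (S5) gives
$$\mathcal E(\check w)\ge c\pi D/t\ge c\xi(\varrho\wedge1),$$
which proves the lower bound.

Finally, consider $d_n$ for any $P\in\mathcal P_\beta$. The fold versions of $\bar Y$ and $\hat\lambda$ differ from their full versions by $O_p(n^{-1/2})$. By Hoeffding's decomposition, their averages over folds differ from the full versions by $O_p(1/n)$. The corresponding uniform orders for $\hat F$ are $(n+N)^{-1/2}$ and $(n+N)^{-1}$.

The first and second derivatives of $f_m$ are $O(J)$ and $O(J^2)$. A Taylor expansion of (S4) gives $d_n=O_p\{1/n+J^2/(n+N)\}$. Since $J^2\le D\le\Psi(n+N)$, this is $O_p\{\psi_M(n)\}$. ∎

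### S.4 Proof of Proposition 1

Write $\delta=\delta_n$. Let $k=0$ denote the full fit and $k=1,\dots,K$ the fold fits. Let $P_{(k)}$ be the empirical measure of the labeled training data. Let $H_k(y,x)$ be the vector of estimated margins minus $U(y,x)$. Then $\sup|H_k|=O_p(n^{-1/2})$. Because both samples are divided into folds,
$$\frac1K\sum_{k\ge1}P_{(k)}=P_{(0)},\qquad\sup\Big|\frac1K\sum_{k\ge1}H_k-H_0\Big|=O(1/n).\tag{S6}$$

*Moment bounds.* For martingale differences $D_i$ and $r\ge2$, we have $\|\sum_iD_i\|_{L_r}^2\le(r-1)\sum_i\|D_i\|_{L_r}^2$ (Rio, 2009, Theorem 2.1). For a fixed bounded function $\gamma$, this bounds the $L_r$ norm of $(P_{(k)}-P)\gamma$ by $C\sqrt{r/n}$.

Up to $O(1/n)$, the variable $(P_{(k)}-P)(\gamma H_{k,j})$ is a double average of a bounded kernel that is centered in each argument. Its diagonal contributes $O(1/n)$. Applying the martingale inequality twice to each of the two off-diagonal sums bounds its $L_r$ norm by $Cr/n$.

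Taking $r=2\vee\log M$ gives, for uniformly bounded $\gamma_1,\dots,\gamma_M$,
$$\max_m|(P_{(k)}-P)\gamma_m|=O_p(\delta),\qquad\max_m|(P_{(k)}-P)(\gamma_mH_{k,j})|=O_p(\delta^2).\tag{S7}$$
If $\gamma_m$ also depends on an evaluation point $x$, Minkowski's inequality gives the same bounds in $L_2(P_X)$.

*The parameters.* The scores form bounded Lipschitz classes of bounded dimension. Dudley's bound, the bounded differences inequality and a union bound show that the empirical and population scores differ by $O_p(\delta)$, uniformly in $m$ and $\theta$. Estimating the margins adds $O_p(n^{-1/2})$.

The definition of $\hat\theta_{m,k}$ and Condition 2 now give
$$\|\hat\theta_{m,k}-\theta_m^*\|^2/A\le O_p(\delta)\,\|\hat\theta_{m,k}-\theta_m^*\|.$$
Hence $\max_m\|\hat\theta_{m,k}-\theta_m^*\|=O_p(\delta)$. With probability tending to one, all these estimators are interior and solve their score equations.

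*Part (i).* Divide the numerator and denominator of (2) by the number of labeled training observations. The denominator lies in $[e^{-A},e^A]$, so every fit is bounded by $e^{2A}P_{(k)}|Y|=O_p(1)$.

Replacing the estimated margins and parameters by their limits changes the numerator by $O_p(\delta)P_{(k)}|Y|$. What remains is a sample mean of $Y$ times a bounded function. Symmetrize, and apply the martingale inequality conditionally on the data. The deviation of this mean from its expectation is then $O_p\{\delta(\mathbb EY^2)^{1/2}\}$ in $L_2(P_X)$, uniformly in $m$. The denominator is treated in the same way, and (i) follows.

*Part (ii).* Call an array $T_{m,k}(x)$ *balanced* if, for some nonrandom $T_m^*$,
$$\max_{m,k}\|T_{m,k}-T_m^*\|=O_p(\delta),\qquad\max_m\Big\|\frac1K\sum_{k\ge1}T_{m,k}-T_{m,0}\Big\|_{L_1(P_X)}=O_p(\delta^2).$$
By Taylor's theorem, maps with bounded first and second derivatives preserve this property.

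Let $\kappa(y,u;\vartheta)$ be either the score, with $\vartheta=\theta$, or one of $c_m(u_0,u';\theta)$ and $y\,c_m(u_0,u';\theta)$, with $\vartheta=(u',\theta)$. In the latter two cases, $u'$ is the vector of covariate margins at the evaluation point $x$. In all cases the estimate $\vartheta_k$ is uniformly within $O_p(\delta)$ of its limit $\vartheta^*$. A star denotes evaluation at $(U,\vartheta^*)$. Taylor's theorem and (S7) give
$$P_{(k)}\kappa(Y,U+H_k;\vartheta_k)=P_{(k)}\kappa^*+P(\nabla_u\kappa^*\cdot H_k)+(P\nabla_\vartheta\kappa^*)(\vartheta_k-\vartheta^*)+O_p(\delta^2),$$
in $L_2(P_X)$ and uniformly in $m$. The first two terms on the right are balanced by (S6).

For the score, the left side is zero and $P\nabla_\vartheta\kappa^*\preceq-(2/A)I$. Hence $\hat\theta_{m,k}$ is balanced. The other two choices of $\kappa$ then show that the numerator and denominator of (2) are balanced, and so is their ratio. Thus $d_n=O_p(\delta^2)$, and (F4) completes (ii).

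*Part (iii).* The two sets of margins, and hence the two empirical scores, differ uniformly by $O_p\{(n+N)^{-1/2}\}$. Both parameter estimates lie within $O_p(\delta)$ of $\theta_m^*$. On that neighborhood, with probability tending to one, the empirical Hessians are at most $-I/A$ for all $m$. The estimates therefore differ by $O_p\{(n+N)^{-1/2}\}$. Formula (2) is uniformly Lipschitz in the margins and the parameter, which proves (iii). ∎

### S.5 Proof of Theorem 3

The argument is a cross-validated form of that of Juditsky and Nemirovski (2000). Condition on the training data for fold $k$. Symmetrization and the maximal inequality for Rademacher sums show that the fold averages of $\tilde\mu_{m,k}\tilde\mu_{m',k}$ and $Y\tilde\mu_{m,k}$ are within $O_p(\delta_n)$ of their expectations, uniformly in $m$ and $m'$. This uses only $B_n=O_p(1)$ and $\mathbb EY^2<\infty$.

Apart from $\hat P_{\mathcal L}Y^2$, both $\mathcal C(w)$ and $\mathrm{CV}(w)$ are linear combinations of these averages, with absolute coefficients summing to at most five. Each criterion therefore equals $\tilde R(w)+O_p(\delta_n)$ uniformly in $w$, up to a term free of $w$. Also,
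$$\sup_w|\tilde R(w)-R(w)|\le2(B_n+\|\mu\|)\nu_n.$$
This proves the bound for $\hat w^{\rm EA}$.

For $N\ge n$, Hoeffding's inequality gives $\hat d_n\le d_n+O_p(\delta_n)$, and $d_n\le\nu_n^2+4\nu_n=O_p(\nu_n)$. Thus $\hat w$ minimizes CV to within $\tau=O_p(\delta_n+\nu_n)$, which proves its bound. The last assertion follows from Proposition 1(i). ∎

### S.6 The example in Remark 6

Let $Y\equiv-1/2$. Let $\phi(X)$ equal $0$ with probability $1/2$, and $\pm1/2$ with probability $1/4$ each. With $\epsilon=n^{-1/2}$, take the prespecified candidates $\epsilon+\phi$, $\epsilon-\phi$ and $0$.

Put $s=w_1+w_2$ and $t=w_1-w_2$. Then $R(w)=(1/2+s\epsilon)^2+t^2/8$, so $\xi_n=1/4$ and $\mathcal E(w)\ge s\epsilon$. Direct expansion gives, uniformly in $w$,
$$\mathcal C(w)=\tfrac14+s(\epsilon+T)+t\,\hat P_{\mathcal L}\phi+t^2\hat P_{\mathcal L\cup\mathcal U}\phi^2+O_p(1/n),$$
where $T=(\hat P_{\mathcal L}-\hat P_{\mathcal L\cup\mathcal U})\phi^2$.

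The terms involving $t$ vanish at $t=0$, and their sum is at least $-O_p(1/n)$. For $N\ge n$, the central limit theorem shows that $\Pr(T\le-2\epsilon)$ is bounded away from zero. On this event, comparison with $(s,t)=(1,0)$ shows that the minimizer has $s\ge1/2$, except with probability tending to zero. Hence $\mathcal E(\hat w^{\rm EA})\ge\epsilon/2$ with probability bounded away from zero.

The proof of Theorem 1 applies to any candidates bounded by one. Here $d_n=0$ and $M=3$, so $\mathcal E(\hat w)=O_p(1/n)$. ∎
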